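\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\n}{\underline n}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\tp}{\tilde\pi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\title{A short proof of the correlation comparison formulas for Jackson networks in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open Jackson networks with bounded service rates whose nodes fail and are
repaired according to a Markovian environment, with rerouting that preserves the solution
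of the traffic equations. Daduna and Szekli computed how the stationary one step
correlations of square integrable functions change when the routing or the environment
is altered while the product form steady state is kept. We give a short, self-contained
proof of both formulas. The generators are subtracted first, and one shift of a summation
index then gives the result. The two perturbations may occur together, and the environment
need not be reversible. The argument also covers a class of bounded breakdown and repair
rates which depend on the queue lengths.
\end{abstract}

\section{Introduction}\label{sect:intro}
We study Jackson networks \cite{jackson} with unreliable nodes. A Markov process records
which nodes are out of order, and customers are rerouted so as to avoid them. If rerouting
preserves the solution of the traffic equations, the steady state of environment and queue
lengths has product form, see Sauer and Daduna \cite{SD}. Networks with quite different
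dynamics can therefore share one steady state. They are told apart by their one step
correlations $\langle f,Qg\rangle$, where $Q$ is the generator.

The main theorems of Daduna and Szekli \cite[Theorems 3.3 and 3.4]{DS} compare two such
networks with the same arrival rate, the same bounded service rates and the same steady
state. If the routing differs, the difference of the one step correlations of square
integrable functions is the expected trace of a finite matrix. If the environments differ,
it is an averaged difference of correlations of the environments. The proof in \cite{DS}
first evaluates each correlation completely, following arrivals, departures, transfers,
feedback and rejections as separate terms. For the trace formula it then conditions on the
failed nodes and their queue lengths, applies a result for reliable networks
\cite[Proposition 4.1]{DS08}, and removes the conditioning.

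We prove both theorems in full, as a single formula, without any of these steps.
The generator is an affine function of the routing matrices. When two generators are
subtracted, the holding terms of the queues cancel before anything has been summed.
The remainder can be treated one matrix entry at a time, and every entry, diagonal or not,
needs the same fact: the ratio of two consecutive stationary probabilities of one queue.
This fact also gives absolute convergence and stationarity of the product form, so no
result on queueing networks has to be quoted.

The tools are known. Treating the outside as a node $0$ is standard \cite{serfozo}, and
Massey \cite{massey} writes Jackson generators in terms of shift operators. Cancelling a
service rate against the product form is classical \cite{kelly}, and it is one of the steps
in \cite[Section 6]{DS}. The closest later arguments we know concern models without an
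environment. Hermon and Salez \cite[Lemma 11]{HS} remove the moving particle in order to
write the Dirichlet form of a closed zero range process through that of its jump matrix.
Popov \cite[Lemma 3.2]{popov} factorizes the equilibrium flow between distinct states of an
open Jackson network with constant service rates in the same way.
Our index shift is their change of variables, and for a closed network it would give back
the computation of Hermon and Salez. The simplification lies in applying it to single
entries of an arbitrary real matrix, and so directly to the difference of the routings.
Then no Dirichlet form is evaluated, no second state space is introduced as in \cite{HS},
and no unique decomposition of transitions is needed as in \cite{popov}.

Section \ref{sect:networks} describes the model. Section \ref{sect:corr} contains the
correlation formula and the comparison theorem. Section \ref{sect:appl} treats spectral
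gaps, and bounded load dependent breakdown and repair rates of the type in \cite{SD}.
Load dependence was left open in \cite[Section 2.4]{DS}. Section \ref{sect:proof} carries
out the index shift. The whole proof of the comparison theorem consists of
\eqref{eq:ratio}, Section \ref{sect:proof}, and the lines following
Theorem \ref{thm:main}.

\medskip\noindent
{\bf Notation and conventions:}\\
We keep close to the notation of \cite{DS}, whose results are cited by their numbers in the
arXiv version. Put $\N=\{0,1,\dots\}$, $\tilde J=\{1,\dots,J\}$ and
$\tilde J_0=\tilde J\cup\{0\}$. The unit vectors of $\N^J$ are $e_1,\dots,e_J$, and
$e_0=0$. Identity matrices are written $Id$.\\
For a probability $p$ on a countable set, $\langle f,g\rangle_p=\sum_x p(x)f(x)g(x)$ is
said to exist if the series converges absolutely.\\
A generator $Q$ with bounded rates and stationary distribution $p$ is a bounded operator on
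$L^2(p)$. Indeed, $Id+\varepsilon Q$ is stochastic for small $\varepsilon>0$, and hence a
contraction by Jensen's inequality.

\section{Stochastic networks in a random environment}\label{sect:networks}

\subsection{Stochastic networks}
Customers arrive in a Poisson stream of rate $\lambda>0$. Node $j\in\tilde J$ serves at
rate $\mu_j(k)$ when it holds $k$ customers. The functions $\mu_j$ are bounded, with
$\mu_j(0)=0$ and $\mu_j(k)>0$ for $k\ge1$. Node $0$ is the outside. In state
$\n=(n_1,\dots,n_J)\in\N^J$ the nodes thus emit customers at the rates
\[
\nu_0(\n):=\lambda,\qquad \nu_j(\n):=\mu_j(n_j),\quad j\in\tilde J .
\]
Destinations are chosen by an irreducible stochastic matrix
$R=[r_{ji}]_{j,i\in\tilde J_0}$, where $r_{00}>0$ is permitted. Put $\eta_0:=\lambda$, and
let $\eta_1,\dots,\eta_J>0$ solve the traffic equations
$\eta_i=\sum_{j\in\tilde J_0}\eta_jr_{ji}$, $i\in\tilde J$. Define
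\[
\pi(\n):=\prod_{j=1}^J\Big(C_j^{-1}\prod_{k=1}^{n_j}\frac{\eta_j}{\mu_j(k)}\Big).
\]
We assume that the normalizing constants $C_j$ are finite. This follows from the
ergodicity assumed in \cite{DS}, see Remark \ref{rem:ergodic}.

\subsection{Breakdown, repair and rerouting}
The set $D\subseteq\tilde J$ of failed nodes evolves as a Markov process $\Y$ with
generator $Q^{\Y}$ and a stationary distribution $\hat\pi$. Any generator on
$2^{\tilde J}$ is allowed. In \cite{DS} the rates are
\begin{equation}\label{eq:AB}
q^{\Y}(D,I)=\frac{A(I)}{A(D)},\qquad q^{\Y}(I,D)=\frac{B(I)}{B(D)},\qquad D\subsetneq I,
\end{equation}
for given functions $A$ and $B$, there are no other jumps, and $\hat\pi$ is proportional to
$A/B$.

The queues at failed nodes are frozen. While the nodes in $D$ are down, customers move by a
stochastic matrix $R^D=[r^D_{ji}]_{j,i\in\tilde J_0\setminus D}$, where $R^\emptyset=R$.
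As in \cite[Assumption 2.2]{DS} we require the following.

\begin{assumption}\label{ass}{\sc Rerouting.}
For all $D\subseteq\tilde J$ and $i\in\tilde J\setminus D$,
\begin{equation}\label{eq:traffic}
\eta_i=\sum_{j\in\tilde J_0\setminus D}\eta_j\,r^D_{ji}.
\end{equation}
\end{assumption}

Both sides of \eqref{eq:traffic} have the same sum over $i\in\tilde J_0\setminus D$, so the
equation holds for $i=0$ too. Hence the probability vector $\xi^D$ proportional to
$(\eta_j:j\in\tilde J_0\setminus D)$ is invariant for $R^D$, and
\begin{equation}\label{eq:xi}
\lambda\,\xi^D_j/\xi^D_0=\eta_j .
\end{equation}
If $R^D$ is reducible, $\xi^D$ always means this invariant vector, as in
\cite[Remark 2.4]{DS}.

\subsection{Generator and product form}
For a family $M=(M^D:D\subseteq\tilde J)$ of arbitrary real matrices
$M^D=[m^D_{ji}]_{j,i\in\tilde J_0\setminus D}$ put
\[
(L_Mg)(D,\n):=\sum_{j,i\in\tilde J_0\setminus D}\nu_j(\n)\,m^D_{ji}\,g(D,\n-e_j+e_i),
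\]
where terms with $\nu_j(\n)=0$ are omitted. The map $M\mapsto L_M$ is linear.
As a subscript, $R$ stands for the family $(R^D)$.

The joint process $\Z=(\Y,\X)$ of environment and queue lengths lives on
$2^{\tilde J}\times\N^J$. It moves a customer from $j$ to $i$ at rate $\nu_j(\n)r^D_{ji}$.
Since the rows of $R^D$ sum to one, its generator \cite[Definition 2.6]{DS} is
\begin{equation}\label{eq:gen}
Q^{\Z}=Q^{\Y}+L_{R-Id},
\end{equation}
where $Q^{\Y}$ acts on the first coordinate.

Put $\tp(D,\n):=\hat\pi(D)\pi(\n)$ and $L^2:=L^2(\tp)$, and let $(Y,X)$ have distribution
$\tp$. For every state $(D,\n)$,
\begin{equation}\label{eq:ratio}
\tp(D,\n+e_j)\,\nu_j(\n+e_j)=\eta_j\,\tp(D,\n),\qquad j\in\tilde J_0\setminus D .
\end{equation}
For $j\neq0$ this is read off from the definition of $\pi$. For $j=0$ both sides equal
$\lambda\tp(D,\n)$.

\section{One step correlation}\label{sect:corr}

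\subsection{Correlation formulas}
The following proposition is proved in Section \ref{sect:proof}.

\begin{prop}\label{prop}{\sc Correlation formula for arbitrary matrices.}
For every family $M$ of real matrices and all $f,g\in L^2$,
\begin{equation}\label{eq:LM}
\langle f,L_Mg\rangle_{\tp}
=E\Big[\sum_{j,i\in\tilde J_0\setminus Y}\eta_j\,m^Y_{ji}\,f(Y,X+e_j)\,g(Y,X+e_i)\Big],
\end{equation}
and both sides converge absolutely.
\end{prop}

\begin{cor}\label{cor:stat}{\sc Product form} {\rm\cite{SD}.}
Under Assumption \ref{ass}, $\tp$ is stationary for $\Z$.
\end{cor}

\begin{proof}
For $f\equiv1$ and $M=R-Id$ the right side of \eqref{eq:LM} vanishes by
\eqref{eq:traffic}. Also $\langle1,Q^{\Y}g\rangle_{\tp}=0$. Hence
$\langle1,Q^{\Z}g\rangle_{\tp}=0$, in particular when $g$ is the indicator of a state.
\end{proof}

\begin{rem}\label{rem:ergodic}
When $g$ is the indicator of a state, all sums in this argument are finite, so it applies
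to the unnormalized product weights as well. If $\Z$ is ergodic, this invariant measure
must be summable. Thus $C_j<\infty$, and $\tp$ is the unique steady state.
\end{rem}

\subsection{Comparison of one step correlations}

\begin{theorem}\label{thm:main}{\sc Changes of routing and environment.}
Let $\Z$ and $\Z'$ be network processes as in Section \ref{sect:networks}, with the same
arrival rate and the same bounded service rates. Suppose that their routing families
$(R^D)$ and $(R'^D)$ satisfy Assumption \ref{ass} with the same $\eta$, and that their
environments $\Y$ and $\Y'$ have the common stationary distribution $\hat\pi$. Put
\[
W^{g,f}(D,\n):=\big[g(D,\n+e_i)\,f(D,\n+e_j)\big]_{i,j\in\tilde J_0\setminus D}.
\]
Then for all $f,g\in L^2$,
\begin{equation}\label{eq:main}
\begin{split}
\langle f,Q^{\Z}g\rangle_{\tp}-\langle f,Q^{\Z'}g\rangle_{\tp}
={}&E\Big[\frac{\lambda}{\xi_0^Y}
 \tr\big(W^{g,f}(Y,X)\diag(\xi^Y)\,(R^Y-R'^Y)\big)\Big]\\
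&+E\Big[\big\langle f(\cdot,X),(Q^{\Y}-Q^{\Y'})g(\cdot,X)\big\rangle_{\hat\pi}\Big].
\end{split}
\end{equation}
If $R^D=R'^D$ for all $D$, the formula holds for all real $f,g$ for which the two
correlations on the left exist.
\end{theorem}

\begin{proof}
For $f,g\in L^2$ both correlations exist, by Proposition \ref{prop} and because $Q^{\Y}$
and $Q^{\Y'}$ are bounded on $L^2$. By \eqref{eq:gen},
\[
Q^{\Z}-Q^{\Z'}=L_{R-R'}+(Q^{\Y}-Q^{\Y'}).
\]
Apply \eqref{eq:LM} to $M=R-R'$. This gives the first term of \eqref{eq:main}, by
\eqref{eq:xi} and $\tr(W\diag(\xi)M)=\sum_{i,j}W_{ij}\,\xi_j\,m_{ji}$. The second term is
$\langle f,(Q^{\Y}-Q^{\Y'})g\rangle_{\tp}$ with the sum over $D$ taken first. If the
routings agree, then $L_{R-R'}=0$ and only this last step is needed. It requires nothing
but absolute convergence.
\end{proof}

The case $Q^{\Y}=Q^{\Y'}$ is Theorem 3.3 of \cite{DS}, and the case of equal routing
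families is Theorem 3.4 there.

\begin{rem}
(i) The formula for a single correlation \cite[Proposition 3.2]{DS} was not needed, but it
follows too. Write $Q^{\Z}=Q^{\Y}+L_R-L_{Id}$, apply \eqref{eq:LM} to $M=R$, and note that
$L_{Id}$ is multiplication by $\lambda+\sum_{j\in\tilde J\setminus D}\mu_j(n_j)$.

(ii) The relation on which the proof rests can be recovered from the theorem. Let
$Q^{\Y}=Q^{\Y'}$, let $r^D_{ji}\ne r'^D_{ji}$ with $j\ne i$, and take for $f$ and $g$ the
indicators of $(D,\n+e_j)$ and $(D,\n+e_i)$. Then \eqref{eq:main} is exactly
\eqref{eq:ratio} multiplied by $r^D_{ji}-r'^D_{ji}$.
\end{rem}

\section{Applications}\label{sect:appl}

\subsection{Comparison of spectral gaps}
Let $\Gap(Q^{\Z})$ be the infimum of $\langle f,-Q^{\Z}f\rangle_{\tp}$ over all $f\in L^2$
with mean zero and norm one. The two comparisons in \cite[Section 4.1]{DS}, for routing and
for the environment, can now be stated together.

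\begin{cor}
In the setting of Theorem \ref{thm:main} suppose that
\[
\langle v,(R'^D-R^D)v\rangle_{\xi^D}\ge0\qquad\text{and}\qquad
\langle u,(Q^{\Y'}-Q^{\Y})u\rangle_{\hat\pi}\ge0
\]
for all $D$ and all real vectors $v,u$. Then $\Gap(Q^{\Z'})\le\Gap(Q^{\Z})$.
\end{cor}

\begin{proof}
For $g=f$ the trace in \eqref{eq:main} equals $\langle v,(R^Y-R'^Y)v\rangle_{\xi^Y}$ with
$v_j=f(Y,X+e_j)$. So both terms on the right of \eqref{eq:main} are nonpositive.
\end{proof}

\subsection{Load dependent breakdown and repair}
Following \cite{SD}, replace $A(D)$ and $B(D)$ in \eqref{eq:AB} by positive functions
$A(D,\n_D)$ and $B(D,\n_D)$, where $\n_D=(n_j:j\in D)$, and likewise for $I$.
The environment need no longer be Markov by itself. We still write $Q^{\Y}$ for the
generator of its jumps, which now depends on $\n$, and define $Q^{\Z}$ by \eqref{eq:gen}.
Assume that the new rates are bounded and that
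\begin{equation}\label{eq:load}
\tp(D,\n)\;\propto\;\frac{A(D,\n_D)}{B(D,\n_D)}\,\pi(\n)
\end{equation}
can be normalized. In this subsection $L^2$ and $(Y,X)$ refer to \eqref{eq:load}.

\begin{cor}
Under these conditions and Assumption \ref{ass}, the distribution \eqref{eq:load} is
stationary for $\Z$. For two such networks with the same $\lambda$, $\mu_j$, $\eta$ and
$\tp$, formula \eqref{eq:main} holds for all $f,g\in L^2$, with its last term replaced by
$\langle f,(Q^{\Y}-Q^{\Y'})g\rangle_{\tp}$.
\end{cor}

\begin{proof}
Adding a customer at $j\notin D$ does not change $\n_D$. So \eqref{eq:ratio} remains true,
and with it Proposition \ref{prop}, whose proof uses no other property of $\tp$.
For $D\subsetneq I$ the flows from $(D,\n)$ to $(I,\n)$ and back both equal
$\pi(\n)A(I,\n_I)/B(D,\n_D)$, up to the normalizing constant. Hence $\tp$ is stationary for
$Q^{\Y}$, which is therefore bounded on $L^2$. The proofs of Corollary \ref{cor:stat} and
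Theorem \ref{thm:main} now apply, with the environment term left as an inner product.
\end{proof}

\section{Proof of the correlation formula}\label{sect:proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Fix $D$ and $j,i\in\tilde J_0\setminus D$. Since $\nu_j$ vanishes outside $\N^J+e_j$,
relation \eqref{eq:ratio} gives
\begin{equation}\label{eq:shift}
\sum_{\n\in\N^J}\tp(D,\n)\,\nu_j(\n)\,h(\n)=\eta_j\sum_{\n\in\N^J}\tp(D,\n)\,h(\n+e_j).
\end{equation}
The two series have the same nonzero terms, so one converges absolutely if the other does.

First take $h=f(D,\cdot)^2$. As $\nu_j$ is bounded and $\eta_j>0$, we see that
$f(D,\cdot+e_j)$ is square summable against $\tp(D,\cdot)$. The same holds for
$g(D,\cdot+e_i)$. Now take $h(\n)=f(D,\n)\,g(D,\n-e_j+e_i)$, so that
\[
h(\n+e_j)=f(D,\n+e_j)\,g(D,\n+e_i).
\]
By the Cauchy--Schwarz inequality the series in \eqref{eq:shift} converge absolutely.
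Multiplying \eqref{eq:shift} by $m^D_{ji}$ and adding over the finitely many triples
$(D,j,i)$ gives \eqref{eq:LM}.
\end{proof}

\end{document}
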